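\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\newcommand{\df}[1]{\textit{#1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dist}{\operatorname{dist}}
\def\ep{\varepsilon}
\def\la{\lambda}
\def\Re{\mathbf{R}}

\title{Testing for separability from Engel curves is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
No algorithm can decide whether finitely many piecewise linear Engel curves for three goods are consistent with weakly separable preferences. The same holds for finite data sets, with a fixed number of observations, when goods are required to be weakly normal at the observed prices. Preferences are not required to be convex.
\end{abstract}

\maketitle

\section{Introduction}

Separability is what allows an economist to study the demand for some goods and leave out the rest. \citet{echenique} offered an explanation for why it is so seldom tested: with nine goods, deciding whether a finite data set has a separable rationalization is NP-complete. That result leaves room for tests that are slow but correct. I show that once income effects are brought into the problem, there is no exact test at all.

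Large consumption surveys contain few price vectors and a great many incomes. For this reason \citet{bbc} estimate an Engel curve at each observed price vector, and apply revealed preference to the curves. One might hope that complete curves make separability easier to check, because they leave less to be guessed. The opposite is true. With three goods and a fixed list of price vectors, no algorithm decides whether piecewise linear Engel curves come from separable preferences. Three is the smallest number of goods for which the question has content.

The difficulty does not depend on observing a continuum of choices. Suppose that we have an ordinary finite data set, and ask for separable preferences under which no good is inferior at the observed prices. This question is also undecidable, even when the number of observations is fixed. So it cannot be reduced to a finite system of polynomial inequalities with rational coefficients, as rationality is in the theorem of \citet{afriat}. Both results hold whether or not utility is required to be continuous, and whether or not choices are required to be unique maximizers.

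The existing tests for separability, and the existing lower bounds, concern decidable problems. \citet{varian} characterizes concave separability by polynomial inequalities. \citet{cdrh} prove that this test is NP-hard when the number of goods may grow, and formulate it as an integer program. \citet{quah} drops concavity and obtains a finite test. Normality at the observed prices, without separability, also has a finite test \citep{cdrs}. Thus separability and normality can each be tested, while their conjunction cannot.

The proof starts from the observation behind Echenique's reduction: a comparison between two bundles of the separable goods must come out the same way at every level of the other goods. He uses one such comparison to store a truth value. Along Engel curves the comparisons form a monotone function, and I show that these functions can be copied, composed, and fed back into their own definitions. To compute with them I adapt a device of \citet{sz} from the theory of pushdown counter systems.

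Like Echenique and Quah, I do not impose concavity. The theorems leave open whether the concave versions of the two problems are decidable.

\section{Testing separability with Engel curves}

There are three goods. A bundle is $x=(z,o)$, with $z\in\Re^2_+$ and $o\in\Re_+$. A function is \df{increasing} if it is strictly increasing in each argument. It is \df{piecewise linear} if it is continuous and has finitely many affine pieces. A \df{separable utility} is a function $v(u(z),o)$ with $u$ and $v$ increasing. It is \df{regular} if $u$ and $v$ are piecewise linear.

An \df{observation} is a pair $(x,p)\in\Re^3_+\times\Re^3_{++}$, and a \df{data set} is a finite list of observations. A utility \df{rationalizes} a collection of observations if, for each of them, $x$ maximizes the utility over $\{y\in\Re^3_+:p\cdot y\le p\cdot x\}$. It does so \df{strictly} if $x$ is always the only maximizer.

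An \df{Engel curve} at prices $p$ is a function $x:\Re_+\to\Re^3_+$ that is nondecreasing in every coordinate and satisfies $p\cdot x(m)=m$. We identify it with the observations $(x(m),p)$, $m\geq 0$. An \df{Engel system} consists of finitely many distinct price vectors and one Engel curve at each. A \df{sample} from it is a data set made up of some of its observations. When an Engel system is the input to an algorithm, its curves are piecewise linear and are described by rational breakpoints and slopes.

\begin{theorem}\label{thm:engel}
There are rational price vectors $p_1,\ldots,p_T$ for which no algorithm halts on every piecewise linear Engel system at these prices and
\begin{enumerate}
\item answers yes if a regular separable utility strictly rationalizes the system;
\item answers no if the system has a sample that no separable utility rationalizes.
\end{enumerate}
\end{theorem}

The algorithm may give either answer when neither case applies. So every notion of separable rationalizability that lies between the two cases is undecidable. This includes the notion in \citet{echenique}, which is strict and does not require continuity.

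A utility rationalizes a data set \df{with normal goods} if the data set is a sample from some Engel system that the utility rationalizes. It does so strictly if it rationalizes that system strictly. Here the curves are unobserved, and need not be piecewise linear. The definition follows \citet{cdrs}, except that observations made at the same prices must lie on the same curve, as they do whenever demand is single valued.

\begin{theorem}\label{thm:finite}
There is a number $K$, and a list of $K$ rational price vectors (with repetitions), for which no algorithm halts on every rational data set with these prices and
\begin{enumerate}
\item answers yes if a regular separable utility strictly rationalizes the data with normal goods;
\item answers no if no separable utility rationalizes the data with normal goods.
\end{enumerate}
\end{theorem}

\begin{corollary}
(i) At the prices of Theorem~\ref{thm:finite}, separable rationalizability with normal goods is not equivalent to the solvability of any finite Boolean combination of polynomial inequalities, with rational coefficients, in the bundles and auxiliary real unknowns.

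(ii) Among piecewise linear Engel systems that have a sample refuting separability, the number of observations in the smallest such sample is not bounded by any computable function of the system.
\end{corollary}

\section{Proof}

\subsection{Notation and definitions}

A map $f:\Re\to\Re$ is \df{tame} if it is increasing, piecewise linear, and has slope one outside a bounded interval. Its \df{size} is the least $C$ such that $|f(\xi)-\xi|\le C$ for all $\xi$ and $f$ has slope one outside $[-C,C]$. \emph{Products are read from left to right}: $fg$ means first $f$ and then $g$. The size of a product is at most the sum of the sizes, and inversion at most doubles size. We write $f>g$ if $f(\xi)>g(\xi)$ for all $\xi$. For tame maps this implies $\inf(f-g)>0$.

A \df{program} consists of finitely many \df{symbols}, one of them called $Q$, and finitely many \df{rules} $X\to Y_1\cdots Y_l$. Here $X$ is a symbol, and each $Y_k$ is either a symbol or a given tame map, called a \df{constant}. A \df{solution} assigns a tame map to each symbol so that $X>Y_1\cdots Y_l$ for every rule, and $Q<\id$.

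Let $\la_n=-2^{-n}$. For positive integers $n,n'$ we define the relation $Y:n\mapsto n'$ inductively. For a constant it means that $Y(\la_n)=\la_{n'}$. For a symbol $X$ it holds if there is a rule $X\to Y_1\cdots Y_l$ whose factors lead, in succession, from $n$ to $n'$. The program is \df{contradictory} if $Q:1\mapsto2$.

A register machine has finitely many states and finitely many registers, which hold nonnegative integers. In a nonhalting state it either increments a register, or tests a register and decrements it if it is positive. It then moves to a state that may depend on the outcome of the test. We use one classical fact \citep{kleene,minsky}. There is a register machine, with an accepting and a rejecting halting state, such that no algorithm that always halts answers yes on all inputs $j$ that the machine accepts and no on all inputs that it rejects. Fix such a machine.

\subsection{Construction}

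From an input $j$ we shall compute an Engel system. It falls under case (1) of Theorem~\ref{thm:engel} if $j$ is accepted, and under case (2) if $j$ is rejected.

The idea is the following. We use six price vectors $\pi_1,\ldots,\pi_6$ for the $z$-goods, up to scale. Let $f_a(e)$ be the highest value of $u$ that expenditure $e$ buys at prices $\pi_a$. The data reveal some inequalities $f_a(e)\ge f_b(e')$ directly. Transitivity composes such inequalities. Separability, applied to a suitable pair of Engel curves, moves them from one range of expenditures to another. These three operations are enough to run a program.

Steps 1 and 2 turn the machine into a program. Step 3 lays the program out as a circuit, and Step 4 turns the circuit into data. Steps 5 and 6 verify the two cases.

\subsubsection{Step 1: The program.}

We code the machine arithmetically, as in \citet{conway}. Give each state and each register its own prime. Let $N$ be the product of these primes, and fix a prime $N'>N$. A configuration is coded by the prime of its state, times each register prime raised to the content of that register, times any power of $N'$.

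Define $\kappa$ on the positive integers as follows. Suppose that $n$ is divisible by exactly one state prime, and that the state is not halting. Then $\kappa(n)$ results from carrying out that state's instruction on the factorization of $n$, and multiplying by $N'$. Otherwise $\kappa(n)=N'n$. We have $\kappa(n)>n$, and $\kappa(n)/n$ depends only on $n$ modulo $N$. Hence for $r=1,\ldots,N$ there are integers $1\le\beta_r\le\alpha_r$ with
\[
\kappa(Nk+r)=\alpha_rk+\beta_r\qquad(k\ge0).
\]
Let $n_0\ge2$ code the initial configuration on input $j$, and let $\Omega=\{n_0,\kappa(n_0),\kappa(\kappa(n_0)),\ldots\}$. Call a number \df{accepting} or \df{rejecting} if the prime of the corresponding state divides it. If $j$ is accepted, then $\Omega$ contains an accepting number and no rejecting number. If $j$ is rejected, the reverse holds.

We now define the constants. Write $\xi^+=\max\{\xi,0\}$, and for $\la\in[-\frac12,0]$ let
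\[
A[\la](\xi)=\xi-\tfrac12\min\{(\xi-\la)^+,1\},\qquad
B[\la](\xi)=\xi-\min\{(\la-\xi)^+,\tfrac12\}.
\]
Let $D=B[0]$. Let $H$ be the tame map that is the identity below $-\frac34$, has slope $2$ on $[-\frac34,-\frac12]$, equals $\xi/2$ on $[-\frac12,\frac12]$, and has slope one above $\frac12$. All these maps have size at most one and slopes in $\{\frac12,1,2\}$. Abbreviate $A_q=A[\la_q]^3$ and $B_q=B[\la_q]^2$. Then
\[
H:n\mapsto n+1,\qquad D:n+1\mapsto n,
\]
\[
A_q:n\mapsto n\ \ (n\le q),\qquad B_q:n\mapsto n\ \ (n\ge q).
\]
A \df{letter} is a symbol or one of $H,D,A_q,B_q$.

For each quadruple of positive integers that is used below, we have a symbol $G=G[\alpha,\beta,\gamma,\delta]$ with the rules
\begin{equation}\label{eq:G}
G\to D^{\beta-1}A_1H^{\delta-1},\qquad G\to D^\alpha GH^\gamma .
\end{equation}
Write $G_r=G[N,r,\alpha_r,\beta_r]$, $G_r^-=G[\alpha_r,\beta_r,N,r]$ and $R_{\alpha,\beta}=G[\alpha,\beta,\alpha,\beta]$. The other rules are as follows, with $r$ ranging over $1,\ldots,N$:
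\begin{equation}\label{eq:rules}
\begin{array}{ll}
O\to B_{n_0}A_{n_0}, & O\to G_r^-\,O\,G_r,\\[2pt]
W_r\to R_{\alpha_r,\beta}\ \ (1\le\beta\le\alpha_r,\ \beta\ne\beta_r),\quad & W_r\to G_r^-\,\bar O\,G_r,\\[2pt]
\bar O\to A_{n_0-1}W_1\cdots W_N, & \bar O\to B_{n_0+1}W_1\cdots W_N,\\[2pt]
S\to R_{N,r}\,HSD\ \ (r\text{ not accepting}), & S\to\bar O\,HSD,\\[2pt]
S\to R_{N,r}\,O\ \ (r\text{ rejecting}), & Q\to A_1SH.
\end{array}
\end{equation}
Informally, $O$ recognizes $\Omega$ and $\bar O$ recognizes its complement. The symbol $S$ searches upwards for a rejecting member of $\Omega$, and cannot pass an accepting member.

Finally, we add a symbol $F$, whose role is to remove rounding errors. In every rule of \eqref{eq:G} and \eqref{eq:rules}, replace the string of letters $Y_1\cdots Y_l$ by $FY_1F\cdots FY_lF$. Then add the two rules
\begin{equation}\label{eq:F}
F\to B_1A_1,\qquad F\to DFH,
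\end{equation}
and write out the abbreviations $A_q$ and $B_q$. Call the resulting program $\Sigma_j$. The input $j$ affects only the values of some constants. It does not affect the number or the length of the rules.

\begin{lemma}\label{lem:reject}
If $j$ is rejected, then $\Sigma_j$ is contradictory.
\end{lemma}

\begin{proof}
By \eqref{eq:F} and induction, $F:n\mapsto n$ for all $n$. So we may ignore the inserted copies of $F$. By \eqref{eq:G} and induction, $G:\alpha k+\beta\mapsto\gamma k+\delta$ for all $k\ge0$. It follows that $O:n\mapsto n$ for $n\in\Omega$.

Next, $\bar O:n\mapsto n$ for $n\notin\Omega$, by induction on $n$. Indeed, for each $r$, either $n\not\equiv\beta_r$ modulo $\alpha_r$, or $n=\kappa(n')$ for some $n'\equiv r$ modulo $N$. In the second case $n'<n$ and $n'\notin\Omega$. In both cases $W_r:n\mapsto n$. Since $n\neq n_0$, one of the rules for $\bar O$ applies.

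Let $n^*\in\Omega$ be rejecting. Then $S:n^*\mapsto n^*$. Every number is either outside $\Omega$ or not accepting, so $S:n+1\mapsto n+1$ implies $S:n\mapsto n$. Hence $S:1\mapsto1$ and $Q:1\mapsto2$.
\end{proof}

\subsubsection{Step 2: Solving the program.}

\begin{lemma}\label{lem:accept}
If $j$ is accepted, then $\Sigma_j$ has a solution. The sizes of its maps are bounded independently of $j$.
\end{lemma}

\begin{proof}
Fix an accepting $\bar n\in\Omega$. We first satisfy \eqref{eq:G} and \eqref{eq:rules} with weak inequalities on the integers. We then make this solution finite, and last we turn it into a strict solution on $\Re$.

\smallskip
\emph{The integers.} For a set $\Gamma$, let $\tau_\Gamma(n)=n$ if $n\in\Gamma$, and $\tau_\Gamma(n)=(n-1)^+$ otherwise. To each letter $Y$ other than $F$ and $Q$ we attach a nondecreasing map $\hat Y$ of $\{0,1,2,\ldots\}$ with $\hat Y(0)=0$. For $n\ge1$ let $\hat H(n)=n+1$, $\hat D(n)=n-1$ and $\hat A_q(n)=\min\{n,q\}$. Let
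\[
\hat G(n)=\gamma\lfloor(n-\beta)/\alpha\rfloor+\delta\ \text{ if }n\ge\beta,\qquad \hat G(n)=0\ \text{ if }n<\beta.
\]
To $B_q$, $O$, $\bar O$, $W_r$ and $S$ attach $\tau_\Gamma$, where $\Gamma$ is, respectively,
\[
\{n:n\ge q\},\quad \Omega,\quad \Omega^c,\quad
\{\kappa(n):n\in\Omega,\ n\equiv r\bmod N\}^c,\quad\emptyset .
\]
Every rule $X\to Y_1\cdots Y_l$ of \eqref{eq:G} and \eqref{eq:rules} with $X\ne Q$ has two properties:
\begin{enumerate}
\item[(a)] $\hat Y_1\cdots\hat Y_l\le\hat X$;
\item[(b)] when the product is applied to $n\le\bar n$, no intermediate value exceeds $\max\{\bar n,\hat X(n)\}$.
\end{enumerate}
For \eqref{eq:G} both follow directly from the formula for $\hat G$.

For the rules of $O$, $W_r$ and $\bar O$, note that $\hat R_{\alpha,\beta}(n)\le n$, with equality at $n\ge1$ only if $n\equiv\beta$ modulo $\alpha$. Note also that $\hat G_r^-\tau_\Gamma\hat G_r$, applied to $n\ge1$, never produces a value above $n$. It returns $n$ only if $n=\kappa(n')$ with $n'\in\Gamma$ and $n'\equiv r$ modulo $N$, and $\kappa$ is injective on this residue class. So in each of these rules no value exceeds $n$, and the product returns $n$ only if $n$ is in the set attached to $X$. This gives (a) and (b). The same argument applies to $S\to R_{N,r}O$, because $\Omega$ has no rejecting member.

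The other rules of $S$ have the form $S\to YHSD$, where $\hat Y(n)\le n$ for all $n$ and $\hat Y(\bar n)<\bar n$. The product is $(\hat Y(n)-1)^+$, which gives (a). For $n\le\bar n$ we have $\hat Y(n)+1\le\bar n$, which gives (b).

\smallskip
\emph{Truncation.} Let $I=\{0,1,\ldots,\bar n,\infty\}$. From now on regard $\hat Y$ as a map of $I$, by replacing values above $\bar n$ with $\infty$ and setting $\hat Y(\infty)=\infty$. We make one exception, $\hat A_1(\infty)=1$. The maps are still nondecreasing, and by (b) they still satisfy (a). Moreover $\hat A_1\hat S\hat H$ is identically zero on $I$.

\smallskip
\emph{The real line.} For $0\le n\le\bar n$ let $\la'_n=\frac78\la_n$ and $\la''_n=\frac34\la_n$. Let $\la'_\infty=\frac14$ and $\la''_\infty=\frac12$. Then
\[
\la'_0<\la''_0<\la'_1<\la''_1<\cdots<\la''_{\bar n}<\la'_\infty<\la''_\infty .
\]
Let $J=(\la'_0,\la''_\infty)$, and write $n^-$ for the predecessor of $n$ in $I$. To each symbol $X\ne F,Q$ assign a tame map that is the identity outside $J$ and satisfies
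\begin{equation}\label{eq:X}
X\big([\la''_{n^-},\la'_n]\big)\subset\big(\la'_{\hat X(n)},\la''_{\hat X(n)}\big)\qquad(n\in I,\ n\ne0).
\end{equation}
Such a map exists because the intervals on the left are disjoint compact subsets of $J$ and $\hat X$ is nondecreasing. Its size is at most $2$.

Every letter $Y\neq F,Q$ now satisfies
\begin{equation}\label{eq:Y}
Y(\la'_n)\le\la''_{\hat Y(n)}\ \ (n\in I),\qquad Y(\xi)\le\xi\ \ (\xi\notin J).
\end{equation}
For symbols this holds by construction, and for $H$ and $D$ it is immediate. The maps $A_q$ and $B_q$ are at most the identity, which leaves three cases. If $q<n\le\bar n$, then $A_q(\la'_n)\le A_q(0)=\la'_q$. Next, $A_1(\frac14)=-\frac{13}{32}<\la''_1$. Finally, if $1\le n<q$, then each of the two factors of $B_q$ lowers $\la'_n$ by at least $\frac38|\la_n|$, so $B_q(\la'_n)\le\frac{13}8\la_n<\la''_{n-1}$.

To define $F$, let $\Lambda=\{\la_1,\ldots,\la_{\bar n}\}\cup[\la_{\bar n+1},0]$ and $\eta=2^{-\bar n-5}$, and put
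\[
F_0(\xi)=\xi-\tfrac34\min\{\dist(\xi,\Lambda),\tfrac12\},\qquad F=F_0+\eta .
\]
This map is tame, of size at most one. We have $F_0(\la''_n)=\frac{15}{16}\la_n$ for $n\le\bar n$, and $F_0(\frac12)=\frac18$. So
\begin{equation}\label{eq:clean}
F(\la''_n)<\la'_n\ \ (n\in I),\qquad F(\xi)<\xi\ \ (\xi\notin J).
\end{equation}

Consider a rule with right side $P=FY_1F\cdots FY_lF$, and let $\hat P=\hat Y_1\cdots\hat Y_l$. Applying \eqref{eq:clean} and \eqref{eq:Y} in turn gives $P(\la''_n)<\la'_{\hat P(n)}$ for $n\in I$, and $P(\xi)<\xi$ outside $J$. Suppose that the left side is $X\ne Q$. Outside $J$ we have $P<\id=X$. On $[\la'_0,\la''_0]$ we have $P<\la'_0\le X$. On $[\la''_{n^-},\la''_n]$ we have $P<\la'_{\hat X(n)}<X$, by (a) and \eqref{eq:X}. So $X>P$. For the rule of $Q$ we have $P(\la''_\infty)<\la'_0$, and hence $P<\id$. Let $Q=(P+\id)/2$.

It remains to check \eqref{eq:F}. The map $B_1A_1$ lowers $\xi$ by at least $\frac34\min\{|\xi-\la_1|,\frac12\}$, so $B_1A_1\le F_0<F$. For the second rule there are three cases.
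\begin{itemize}
\item If $\xi\ge0$, then $D(\xi)=\xi$ and $F(\xi)>0$, so $H(F(\xi))<F(\xi)$.
\item If $\xi\le-\frac12$, then $F(D(\xi))<-1$, so $H(F(D(\xi)))=F(\xi-\frac12)<F(\xi)$.
\item If $-\frac12\le\xi\le0$, then $D(\xi)=2\xi$. Since $\frac12\Lambda\subset\Lambda$ and $\dist(\xi,\Lambda)\le\frac18$, we have $F_0(2\xi)/2\le F_0(\xi)$. Also $H(\zeta)\le\zeta/2$ for $\zeta\le\frac12$. Hence $H(F(2\xi))\le F_0(\xi)+\eta/2<F(\xi)$.
\end{itemize}
This proves the lemma.
\end{proof}

\subsubsection{Step 3: The circuit.}

Let $(\theta_1,\ldots,\theta_6)=\frac1{12}(1,2,4,6,7,8)$. For a rational $\ep\in(0,\frac1{10}]$, to be chosen in Step 4, let
\[
\pi_a=(\theta_a,1-\theta_a)+\ep(\theta_a-\theta_3)(\theta_a-\theta_4)(1,1),\qquad a=1,\ldots,6 .
\]
We call $a$ a \df{type}. The entries of $\pi_a=(\pi_a^1,\pi_a^2)$ lie in $(0,1)$, and $\pi_3=(\frac13,\frac23)$, $\pi_4=(\frac12,\frac12)$. For $a\ne b$, the ratios $\pi_b^1/\pi_a^1$ and $\pi_b^2/\pi_a^2$ lie on opposite sides of one, and are bounded away from one uniformly in $\ep$. They are the \df{extreme slopes} for $(a,b)$.

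A \df{block} is a copy of one of four paths through the types:
\[
\begin{array}{rlrl}
\text{I:}&1\to2\to3\to4\to5\to6,\quad&
\text{II:}&1\to2\Rightarrow3\to4\Rightarrow5\to6,\\
\text{III:}&2\to1\Rightarrow6\to5\to4\to3,&
\text{IV:}&4\to3\to2\to1\Rightarrow6\to5.
\end{array}
\]
An arc $a\to b$ is a \df{link}. It joins adjacent types, and carries a \df{label}: a tame map whose slopes lie weakly between the extreme slopes for $(a,b)$. An arc $a\Rightarrow b$ is a \df{port}. A \df{wire} goes from a block whose path starts at $a$ and ends at $b$ to a port $a\Rightarrow b$ of another block. We say that the first block \df{feeds} the port. A \df{circuit} consists of finitely many blocks and wires. One block of kind III, the \df{closing block}, has an additional labelled link $3\to2$, the \df{closing link}. Observe that in any block at most one link points to a given type.

A link with label $\ell$ \df{sends} $\xi$ to $\ell(\xi)$ if $\xi$ lies in a nondegenerate closed interval on which $\ell$ is affine with an extreme slope. Inductively, a block sends $\xi$ to $\xi'$ if the arcs of its path do so in succession, and a port sends $\xi$ to $\xi'$ if some block that feeds it does. The circuit is \df{contradictory} if the closing block, followed by the closing link, sends some $\xi$ to some $\xi'>\xi$.

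A \df{solution} of the circuit assigns a tame map to each arc of each path. The map of a block is the product along its path. We require that
\begin{itemize}
\item the map of each link on a path is greater than its label;
\item the map of each port is greater than the map of every block that feeds it;
\item the map of the closing block, followed by the label of the closing link, is less than the identity.
\end{itemize}

\begin{lemma}\label{lem:circuit}
From $j$ and $\ep$ one can compute a circuit with rational labels and the following properties, where $C\ge1$ is an integer that depends on neither $j$ nor $\ep$.
\begin{enumerate}
\item Only the labels depend on $j$ and $\ep$. The labels and their inverses have size at most $C$, and at most $C$ pieces.
\item If $j$ is rejected, the circuit is contradictory.
\item If $j$ is accepted, the circuit has a solution in which every product of consecutive maps on a path has size at most $C$.
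\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi_a$ be the tame map that fixes $0$, has slope $2\pi^1_a$ on $[-1,1]$, and has slope one elsewhere. Thus $\chi_4=\id$. Unless we say otherwise, a link $a\to b$ has the label $\chi_a^{-1}\chi_b$. Such a link sends $\chi_a(\xi)$ to $\chi_b(\xi)$ whenever $|\xi|\le1$.

For each symbol $X$ take a block $[X]$ of kind IV.

For each occurrence of a constant $L$ in a rule, factor $L=L_1L_2$ as follows. The map $L_1$ fixes $0$ and has slope one outside $[-1,1]$. On $[-1,1]$ it has slope $\frac43$ where $L$ has slope $2$, and slope $\frac23$ elsewhere. Then $L_2=L_1^{-1}L$ has slopes $\frac32$ or $\frac34$ on $L_1([-1,1])$, and slope one elsewhere. These two pairs of numbers are the extreme slopes for $(4,3)$ and for $(3,4)$. Take a block $[L]$ of kind IV whose link $4\to3$ has the label $L_1$. Feed it from a new block of kind I whose link $3\to4$ has the label $L_2$.

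For each rule $X\to Y_1\cdots Y_l$ of $\Sigma_j$, take a block $\mathsf b_0$ of kind I and blocks $\mathsf b_1,\ldots,\mathsf b_l$ of kind II. For $k=1,\ldots,l$, let $\mathsf b_{k-1}$ feed a new block of kind III, which feeds the first port of $\mathsf b_k$. Let $[Y_k]$ feed the second port of $\mathsf b_k$. Let $\mathsf b_l$ feed $[X]$. Finally, add a closing block, fed by the last block of the rule for $Q$. Property (1) is clear.

We claim that $[Y]$ sends $\chi_4(\la_n)$ to $\chi_5(\la_{n'})$ whenever $Y:n\mapsto n'$. For a constant $L$, the point $L_1(\la_n)$ lies in $[-\frac23,0]=\chi_3([-1,0])$. So the links $3\to2\to1$ of $[L]$, followed by the links $1\to2\to3$ of the block that feeds it, return this point to itself. The link labelled $L_2$ then sends it to $\la_{n'}$, and the remaining links lead to $\chi_5(\la_{n'})$. For symbols the claim follows by induction: if the factors of a rule lead from $n$ to $n'$, its last block sends $\chi_1(\la_n)$ to $\chi_6(\la_{n'})$. If $j$ is rejected, Lemma~\ref{lem:reject} shows that the closing block and the closing link send $\chi_2(\la_1)$ to $\chi_2(\la_2)$. This proves (2).

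If $j$ is accepted, take the solution from Lemma~\ref{lem:accept}, and let $0\le\eta\le1$. Assign $\chi_1^{-1}X\chi_6$ to the port of $[X]$, for each symbol $X$. Assign to each link on a path its label plus $\eta$. Every other port is fed by exactly one block; assign to it the map of that block plus $\eta$. This definition is not circular, because every cycle of wires passes through the block of a symbol.

When $\eta=0$, the map of $[Y]$ is $\chi_4^{-1}Y\chi_5$, and the map of the last block of a rule is $\chi_1^{-1}Y_1\cdots Y_l\chi_6$. So the requirements at the ports of the blocks $[X]$, and at the closing link, hold with a positive uniform margin. All maps converge uniformly as $\eta\to0$. Hence these requirements still hold for small $\eta>0$, and the others then hold by construction. The bound on sizes follows from Lemma~\ref{lem:accept}, since the number of blocks is fixed.
\end{proof}

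\subsubsection{Step 4: The Engel curves.}

Let $h=10C$. Choose an integer $M$ that is large relative to $h$. Then choose an integer $c$ that is large relative to $M$ and to the numbers of blocks and wires, and set $\ep=10^4h/c$. The estimates below determine how large $M$ and $c$ must be. None of them involves $j$.

Number the blocks $i=1,2,\ldots$, and let
\[
c_i=c+10M\,2^i,\qquad J_i=[c_i-2M,\,c_i+2M].
\]
The intervals $J_i$ are disjoint and lie in $(c,2c)$. A nonzero difference $c_{i'}-c_i$ determines the pair $(i,i')$.

Let $h^i_a=h$ if $a$ is the tail of a port of block $i$ or the last type on its path, and let $h^i_a=0$ otherwise. By inspection of the four kinds, if block $i$ feeds a port $a\Rightarrow b$ of block $i'$, then
\begin{equation}\label{eq:heights}
(h^i_a,h^i_b)=(0,h),\qquad(h^{i'}_a,h^{i'}_b)=(h,0).
\end{equation}
An expenditure $e$ at prices $\pi_a$ has \df{local coordinate} $e-c_i-h^i_a$ in block $i$.

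\smallskip
\emph{Demand for the $z$-goods.} Write $|z|=z_1+z_2$. Then $\pi_a\cdot z=\Pi_z(\theta_a)$, where
\[
\Pi_z(\theta)=\theta z_1+(1-\theta)z_2+\ep|z|(\theta-\theta_3)(\theta-\theta_4).
\]
Let $\bar z_b$ be the bundle $z$ with $\Pi_z(\theta_b)=1$ and $\Pi'_z(\theta_b)=0$. It is rational and strictly positive, and $1\le|\bar z_b|\le3$. For $a\ne b$,
\begin{equation}\label{eq:base}
\pi_a\cdot\bar z_b=1+\ep|\bar z_b|(\theta_a-\theta_b)^2>1 .
\end{equation}
In particular,
\begin{equation}\label{eq:slack}
60h\le\pi_a\cdot(e\bar z_b)-e\le10^5h\qquad(c\le e\le2c).
\end{equation}

Define $Z_b(e)=e\bar z_b$ for $e\ge0$, with one modification for each link $a\to b$, including the closing link. Suppose that the link belongs to block $i$ and has the label $\ell$. Say that $e$ is \df{near} the link if $e=c_i+h^i_b+\xi$ with $|\xi|\le M/2$. For such $e$, let $Z_b(e)$ be the solution $z$ of
\[
\pi_b\cdot z=e,\qquad\pi_a\cdot z=c_i+h^i_a+\rho(\xi).
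\]
Here $\rho=\ell^{-1}$ on $[-C,C]$. On each of $[-M/2,-C]$ and $[C,M/2]$ it is affine, with the values at $\pm M/2$ that make $Z_b$ continuous.

\begin{lemma}\label{lem:Z}
Each $Z_b$ is piecewise linear and nondecreasing, and $\pi_b\cdot Z_b(e)=e$. Moreover:
\begin{enumerate}
\item Near a link, $\rho\ge\ell^{-1}$. If $\ell$ is affine with an extreme slope on an interval, then only one coordinate of $Z_b$ changes as $\xi$ runs through the image of that interval.
\item If $a'\ne b$, $c\le e\le2c$, and $e$ is not near a link $a'\to b$, then $\pi_{a'}\cdot Z_b(e)\ge e+60h$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:slack}, at $\xi=\pm M/2$ the number $\rho(\xi)-\xi$ lies between $59h$ and $10^5h+h$. On each side of $[-C,C]$, $\ell^{-1}(\xi)-\xi$ is a constant of absolute value at most $C$. So $\rho\ge\ell^{-1}$, and the two outer slopes of $\rho$ are close to one when $M$ is large. Hence all slopes of $\rho$ lie between $\pi_a^1/\pi_b^1$ and $\pi_a^2/\pi_b^2$.

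Now $\rho'$ is a weighted sum of these two ratios. The weights are the marginal expenditures on the two goods along $Z_b$, and they add up to one. So both weights are nonnegative, and one of them is zero when $\rho'$ equals one of the ratios. This proves monotonicity and (1).

Part (2) follows from \eqref{eq:slack} unless $e$ is near a link $a\to b$ with $a\ne a'$. In that case let $z(\zeta)$ solve $\pi_b\cdot z=e$ and $\pi_a\cdot z=e+\zeta$. Let $\zeta_0=\pi_a\cdot(e\bar z_b)-e$. Then $Z_b(e)=z(\zeta)$ for some $\zeta\in[-2h,\zeta_0]$. Indeed, this holds for $|\xi|\le C$ and for $\xi=\pm M/2$, and both $\zeta$ and $\zeta_0$ are affine in between.

Since $z(\cdot)$ is affine, it suffices to prove the inequality for $z(\zeta_0)$ and $z(-2h)$. For the first it is \eqref{eq:slack}. The bundle $z=z(-2h)$ is nonnegative when $c$ is large, so $|z|\ge e\ge c$. Interpolating the quadratic $\Pi_z$ at $\theta_a$ and $\theta_b$ gives
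\[
\pi_{a'}\cdot z-e=-2h\,\frac{\theta_{a'}-\theta_b}{\theta_a-\theta_b}
+\ep|z|(\theta_{a'}-\theta_a)(\theta_{a'}-\theta_b).
\]
The types $a$ and $b$ are adjacent, so the right side is at least $-14h+\frac{2}{144}10^4h>60h$.
\end{proof}

\emph{Prices, and demand for the third good.} Number the wires $k=1,2,\ldots$. Each wire contributes two price vectors. Suppose that wire $k$ goes from block $i$ to a port $a\Rightarrow b$ of block $i'$, and let $\Delta=c_{i'}-c_i$. Its price vectors are
\[
p_t=(\sigma_t\pi_a,1),\quad\sigma_t=9^k(1-h/\Delta),\qquad
p_s=(\sigma_s\pi_b,1),\quad\sigma_s=9^k(1+h/\Delta).
\]
We say that $t$ has type $a$ and $s$ has type $b$. All six types occur. To $t$ and $s$ we attach \df{levels} $\bar o_t$ and $\bar o_s$ with
\begin{equation}\label{eq:levels}
\bar o_s-\bar o_t=\sigma_t(\Delta+h)=\sigma_s(\Delta-h).
\end{equation}
Place the lower level of wire $1$ at $3M$. Place the lower level of wire $k+1$ at a distance $3\cdot9^kM$ above the higher level of wire $k$. The levels do not depend on $c$. Whatever the sign of $\Delta$, the lower level of wire $k$ goes with $\sigma=9^k(1-h/|\Delta|)$, and the higher level with $\sigma=9^k(1+h/|\Delta|)$.

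For each index $t$, of type $a$, define the Engel curve
\[
x_t(m)=
\begin{cases}
(0,m)&\text{if }m\le\bar o_t,\\
\big(Z_a(e),\bar o_t\big)&\text{if }m=\bar o_t+\sigma_te,\ e\ge0.
\end{cases}
\]
These curves form the Engel system $\mathcal E_j$. Let $\mathcal D_j$ be the sample that takes from each curve the observations at its breakpoints and the observation with $e=2c$. The number of breakpoints is bounded independently of $j$. By adding further observations we can make the number taken from each curve the same for all $j$. Both $\mathcal E_j$ and $\mathcal D_j$ are rational and computable from $j$, and their prices do not depend on $j$.

\subsubsection{Step 5: A rejected input refutes separability.}

\begin{lemma}\label{lem:sound}
If $j$ is rejected, then $\mathcal E_j$ has a sample that no separable utility rationalizes. Moreover, no separable utility rationalizes $\mathcal D_j$ with normal goods.
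\end{lemma}

\begin{proof}
Suppose that $v(u(z),o)$ rationalizes an Engel system that contains $\mathcal D_j$. Its curves are nondecreasing, which has two consequences. First, its curve at $p_t$ has $o=\bar o_t$ at all incomes $\bar o_t+\sigma_te$ with $0\le e\le2c$. Second, that curve coincides with $x_t$ on every linear piece of $x_t$ along which only one good changes.

Let $f_a(e)=\sup\{u(z):\pi_a\cdot z\le e\}$. If $t$ has type $a$ and $0\le e\le2c$, the $z$-bundle chosen at prices $p_t$ and income $\bar o_t+\sigma_te$ attains this supremum. So the utility of that choice is $v(f_a(e),\bar o_t)$, and $f_a$ is increasing on $[0,2c]$.

We claim that if an arc from $a$ to $b$ in block $i$ sends $\xi$ to $\xi'$, then
\begin{equation}\label{eq:claim}
f_a(c_i+h^i_a+\xi)\ge f_b(c_i+h^i_b+\xi').
\end{equation}
By transitivity the same then holds when a block, with first type $a$ and last type $b$, sends $\xi$ to $\xi'$. Every path begins and ends with a link. Hence all the points involved lie in $[-C,C]$, and all expenditures lie in $[0,2c]$.

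For a link, let $e'=c_i+h^i_b+\xi'$. By Lemma~\ref{lem:Z}(1) and the second consequence above, $Z_b(e')$ is chosen, so $u(Z_b(e'))=f_b(e')$. At prices $\pi_a$ this bundle costs $c_i+h^i_a+\xi$. This gives \eqref{eq:claim}.

For ports we argue by induction. Consider a wire from block $i$ to a port $a\Rightarrow b$ of block $i'$, with price vectors $p_t$ and $p_s$. Suppose that block $i$ sends $\xi$ to $\xi'$. By \eqref{eq:heights} and the induction hypothesis, $f_a(e)\ge f_b(e')$ for $e=c_i+\xi$ and $e'=c_i+h+\xi'$. Then
\begin{align*}
v\big(f_a(e+\Delta+h),\bar o_t\big)&\ge v\big(f_a(e),\bar o_s\big)\\
&\ge v\big(f_b(e'),\bar o_s\big)\ge v\big(f_b(e'+\Delta-h),\bar o_t\big).
\end{align*}
The first inequality compares a choice at $p_t$ with a bundle that has the same cost, by \eqref{eq:levels}. The last does the same at $p_s$. Hence $f_a(e+\Delta+h)\ge f_b(e'+\Delta-h)$. By \eqref{eq:heights}, this is \eqref{eq:claim} for the port.

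The circuit is contradictory, so we obtain $f_2(e)\ge f_2(e')$ for some $e<e'$. This is impossible, which proves the second statement. When the system is $\mathcal E_j$ itself, the argument uses finitely many of its observations, and these are determined by the circuit alone. They form the required sample.
\end{proof}

\subsubsection{Step 6: An accepted input yields a utility.}

We obtain both $u$ and $v$ from the next lemma. It is a variant of Afriat's construction, in the form that \citet{fm} use for nonlinear budgets. A penalty term makes the maximizers unique.

\begin{lemma}\label{lem:afriat}
For $t$ in a finite set, let $g_t:\Re^2_+\to\Re_+$ and $y_t:\Re_+\to\Re^2_+$ be piecewise linear. Suppose that $g_t$ is increasing, that $\nu\mapsto g_t(y_t(\nu))$ is an increasing bijection of $\Re_+$, and that
\begin{equation}\label{eq:cheap}
g_t(y_t(\nu))<g_t(y_s(\nu))\quad\text{whenever }y_s(\nu)\ne y_t(\nu).
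\end{equation}
Then there is an increasing piecewise linear $V:\Re_+^2\to\Re_+$ such that, for all $t$ and $\nu$, we have $V(y_t(\nu))=\nu$, and $V(y)<\nu$ for every $y\ne y_t(\nu)$ with $g_t(y)\le g_t(y_t(\nu))$.
\end{lemma}

\begin{proof}
Let $V_t(y)$ be the number $\nu$ with $g_t(y_t(\nu))=g_t(y)$. Put
\[
P_t(y)=\min\{1,\|y-y_t(V_t(y))\|_1\},\qquad V=\min_t\,(V_t-\eta P_t).
\]
These functions are piecewise linear. The partial derivatives of $V_t$ are bounded away from zero and $P_t$ is Lipschitz, so $V$ is increasing for small $\eta>0$.

By \eqref{eq:cheap}, $V_t(y_s(\nu))-\nu\ge0$, and $P_t(y_s(\nu))=0$ wherever equality holds. Both expressions are piecewise linear in $\nu$. The first is eventually nondecreasing and the second is eventually constant. So for small $\eta$ the inequality $V_t(y_s(\nu))-\nu\ge\eta P_t(y_s(\nu))$ holds at zero and at all breakpoints, and therefore everywhere. It is an equality for $t=s$. Thus $V(y_s(\nu))=\nu$, and in particular $V(0)=0$.

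If $g_t(y)\le g_t(y_t(\nu))$, then $V(y)\le V_t(y)-\eta P_t(y)\le\nu$. Equality requires $V_t(y)=\nu$ and $P_t(y)=0$, that is, $y=y_t(\nu)$.
\end{proof}

Suppose now that $j$ is accepted, and take the solution from Lemma~\ref{lem:circuit}(3). We define functions $E_a:\Re\to\Re$. The number $E_a(\mu)$ will be the cost of reaching $u=\mu$ at prices $\pi_a$.

Outside the intervals $J_i$ let $E_a(\mu)=\mu$. Let $\varphi^i_a$ be the product of the maps on the path of block $i$, from its first type up to $a$. Put
\[
E_a(c_i+\xi)=c_i+h^i_a+\varphi^i_a(\xi)\qquad(|\xi|\le M),
\]
and interpolate linearly on the two outer parts of $J_i$. Each $E_a$ is an increasing piecewise linear bijection that maps each $J_i$ onto itself. For all $a$, $b$ and $\mu$,
\begin{equation}\label{eq:close}
|E_a(\mu)-\mu|<2h,\qquad|E_a(\mu)-E_b(\mu)|<2h .
\end{equation}

\begin{lemma}\label{lem:E}
(1) If $a\ne b$ and $\mu>0$, then $E_a(\mu)<\pi_a\cdot Z_b(E_b(\mu))$.

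(2) Consider a wire into a port $a\Rightarrow b$, with $\Delta$ as in Step 4. If $E_a(\mu')\ge E_a(\mu)+\Delta+h$, then $E_b(\mu')>E_b(\mu)+\Delta-h$.
\end{lemma}

\begin{proof}
(1) Outside the intervals $J_i$ this is \eqref{eq:base}. For $\mu\in J_i$ it follows from \eqref{eq:close} and Lemma~\ref{lem:Z}(2), unless $E_b(\mu)$ is near a link $a\to b$. In that case $|\mu-c_i|\le M$. Let $\ell$ be the label, and let $\xi_a$ and $\xi_b$ be the local coordinates of $E_a(\mu)$ and $E_b(\mu)$. The definition of a solution gives $\xi_b>\ell(\xi_a)$, both for links on the path and for the closing link. So $\xi_a<\ell^{-1}(\xi_b)\le\rho(\xi_b)$, which is the claim.

(2) By monotonicity we may assume that $E_a(\mu')=E_a(\mu)+\Delta+h$. Let $d=E_b-E_a$. We must show that
\[
d(\mu)-h<d(\mu')+h.
\]
If $\mu$ or $\mu'$ lies in none of the intervals $J_i$, then $d$ vanishes there, and \eqref{eq:close} suffices. Otherwise let $\mu\in J_i$ and $\mu'\in J_{i'}$. Then $c_{i'}-c_i$ is within $4M+h$ of $\Delta$. Both are multiples of $10M$, so they are equal. Hence the wire goes from block $i$ to block $i'$. By \eqref{eq:heights}, $E_a(\mu)$ and $E_a(\mu')$ have the same local coordinate $\xi$.

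Let $\varphi$ be the map of block $i$, and $\psi>\varphi$ the map of the port. If $|\mu-c_i|\le M$, then $d(\mu)-h=\varphi(\xi)-\xi$. On an outer part of $J_i$, $\varphi(\xi)-\xi$ is a constant in $[-C,C]$, and $d(\mu)-h$ moves linearly from that constant down to $-h$. Similarly, $d(\mu')+h=\psi(\xi)-\xi$ if $|\mu'-c_{i'}|\le M$. On an outer part of $J_{i'}$ it moves from the constant value of $\psi(\xi)-\xi$ up to $h$. In every case,
\[
d(\mu)-h\le\varphi(\xi)-\xi<\psi(\xi)-\xi\le d(\mu')+h.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:complete}
If $j$ is accepted, then a regular separable utility strictly rationalizes $\mathcal E_j$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:afriat} to the functions $z\mapsto\pi_a\cdot z$ and the paths $\mu\mapsto Z_a(E_a(\mu))$. Condition \eqref{eq:cheap} holds by Lemma~\ref{lem:E}(1). Call the resulting function $u$. Then $u(Z_a(E_a(\mu)))=\mu$, and
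\begin{equation}\label{eq:u}
\pi_a\cdot z\ge E_a(u(z)),\text{ with equality only if }z=Z_a(E_a(u(z))).
\end{equation}

To construct $v$, let $w:\Re_+\to\Re_+$ be piecewise linear with $w(0)=0$ and the following slopes. Below the first level the slope is $1/3$. Between the two levels of wire $k$ it is $9^{-k}$. From the higher level of wire $k$ to the next level, or to infinity, it is $9^{-k}/3$. We may assume that $c>w(\bar o_t)$ for all $t$.

Let $\omega_t(o)=o-\sigma_tw(o)$. By the choice of $\sigma_t$, this function decreases strictly up to $\bar o_t$ and increases strictly afterwards. The function $w$ rises by $M$ across each gap between consecutive wires. So if $t$ belongs to wire $k$ and $s$ belongs to another wire, then
\begin{equation}\label{eq:gap}
\omega_t(\bar o_s)-\omega_t(\bar o_t)\ge M\min\{3\cdot9^k-\sigma_t,\ \sigma_t-9^k/3\}\ge9^kM/2 .
\end{equation}

For wire $k$, with indices $t,s$ of types $a,b$, let $\bar E_k=(\sigma_tE_a+\sigma_sE_b)/(2\cdot9^k)$. This is a weighted average of $E_a$ and $E_b$. Now for any index $t$, of type $a$ and belonging to wire $k$, put $g_t(\mu,o)=\sigma_tE_a(\mu)+o$ and
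\[
y_t(\nu)=
\begin{cases}
\big(0,w^{-1}(\nu)\big)&\text{if }\nu\le w(\bar o_t),\\
\big(\bar E_k^{-1}(\nu-w(\bar o_t)),\bar o_t\big)&\text{if }\nu\ge w(\bar o_t).
\end{cases}
\]
We verify \eqref{eq:cheap}.

First let $\nu\le c$. All the functions $E_a$ are the identity on $[0,c]$. So every $y_s(\nu)$ has the form $(\nu-w(o),o)$ with $0\le o\le w^{-1}(\nu)$. At such a point $g_t=\sigma_t\nu+\omega_t(o)$. This is uniquely minimized at $o=\min\{\bar o_t,w^{-1}(\nu)\}$, that is, at $y_t(\nu)$.

Now let $\nu>c$, and write $y_s=y_s(\nu)=(\mu_s,\bar o_s)$. By \eqref{eq:close}, $g_t(y_s)$ is within $2h\sigma_t$ of $\sigma_t\nu+\omega_t(\bar o_s)$ for every $s$. If $s$ and $t$ belong to different wires, then \eqref{eq:cheap} follows from \eqref{eq:gap}, because $M$ is large relative to $h$.

It remains to consider the two indices $t,s$ of one wire $k$, named as in Step 4. We have $\bar E_k(\mu_t)-\bar E_k(\mu_s)=9^{-k}(\bar o_s-\bar o_t)$. So $g_t+g_s$ takes the same value at $y_t$ and $y_s$. Hence the two inequalities $g_t(y_t)<g_t(y_s)$ and $g_s(y_s)<g_s(y_t)$ are equivalent. If both fail, then \eqref{eq:levels} gives
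\[
E_a(\mu_t)\ge E_a(\mu_s)+\Delta+h,\qquad E_b(\mu_t)\le E_b(\mu_s)+\Delta-h .
\]
This contradicts Lemma~\ref{lem:E}(2). So \eqref{eq:cheap} holds, and Lemma~\ref{lem:afriat} provides a function $v$.

Finally, fix an index $t$, of type $a$, and an income $m$. Choose $\nu$ with $g_t(y_t(\nu))=m$, and write $y_t(\nu)=(\mu^*,o^*)$. Then $x_t(m)=(Z_a(E_a(\mu^*)),o^*)$, and its utility is $\nu$. If $p_t\cdot(z,o)\le m$, then $g_t(u(z),o)\le m$ by \eqref{eq:u}, so $v(u(z),o)\le\nu$. Equality forces $(u(z),o)=(\mu^*,o^*)$. The budget constraint and \eqref{eq:u} then force $z=Z_a(E_a(\mu^*))$.
\end{proof}

Both theorems follow from Lemmas~\ref{lem:sound} and~\ref{lem:complete}. An algorithm as in Theorem~\ref{thm:engel}, applied to $\mathcal E_j$, would separate the accepted inputs from the rejected inputs. So would an algorithm as in Theorem~\ref{thm:finite}, applied to $\mathcal D_j$.

\begin{proof}[Proof of the Corollary]
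The first-order theory of the real field is decidable \citep{tarski}. So a characterization as in (i) would contradict Theorem~\ref{thm:finite}.

For (ii) we use the theorem of \citet{quah}. A data set with bundles $(z_k,o_k)$ has a separable rationalization if and only if the finite set of bundles $(z_k,o_l)$ has a weakly separable ordering that is consistent with the observed choices. For a given number of observations, this is a Boolean combination of polynomial inequalities in the data. So one can decide whether a piecewise linear Engel system has a refuting sample with at most $n$ observations. A computable bound on $n$ would then contradict Theorem~\ref{thm:engel}.
\end{proof}

\subsection{Some remarks on the proof}

1) Both problems are decidable without separability. Consider a shortest cycle that violates the generalized axiom of revealed preference in an Engel system. It visits each curve at most once, because anything affordable at the lower of two incomes is affordable at the higher. So whether every sample is rationalizable is a matter of finitely many linear systems. With separability there is no such bound, since the wires let one argument return to the same curve indefinitely.

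For normality alone, rank the observations in each possible way. Look for bundles $y_t(l)$, one for each price vector and rank, that include the observations, rise with $l$, and satisfy $p_t\cdot y_t(l)\le p_t\cdot y_s(l)$. These linear conditions are necessary for a continuous increasing utility. They are also sufficient: interpolate linearly in $l$, extend along rays through the origin, and take $\min_tV_t$ as in Lemma~\ref{lem:afriat}. This is essentially the test of \citet{cdrs}.

2) Revealed preference gives only lower bounds, so the arithmetic in Step 1 may round down. The rules $O\to G_r^-OG_r$ detect rounding by pairing each operation with its inverse. That device, and the use of a reset such as $A_1$, come from \citet{sz}. The rules for $S$ let the computation advance only after an exact check, an idea familiar from work on lossy counter machines \citep{mayr}. Here it keeps the solution in Step 2 finite. Together with $F$, it is what allows the utility to be piecewise linear with unique maximizers, so that the theorems do not rest on ties or discontinuities.

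3) Normality is weak, and is imposed only at the observed prices. The flat parts of the Engel curves are essential to the argument. In Theorem~\ref{thm:finite} they are what lets two observations determine a continuum of choices. I do not know what happens if all goods must be strictly normal, or normal at all prices, or if preferences must be convex.

4) The numbers $T$ and $K$ are very large, and I have not tried to reduce them. The theorems concern exact tests. The margins in Step 2 shrink as the machine runs longer, so the proof says nothing against tests that tolerate a fixed amount of error.

\end{document}
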